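# Polynomial-Size Verification Conditions for Approximate Bounds on Continuous Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

*Hard Guarantees from Random Shifts and Hashing*

**Abstract.** For probabilistic programs with uniform sampling and polynomial arithmetic, Riemann sums turn bounds on expected outcomes into SMT queries. These queries are exponential in the number of samples. We remove this blow-up and keep the hard guarantees. Our verification conditions are generated at random in polynomial time, and every generated condition is sound for all real initial states.

(i) For a loop-free program or loop body, a bound with slack $\varepsilon$ times the range of the outcome is proved, with high probability, by one quantifier-free query of size polynomial in the program and $1/\varepsilon$.

(ii) For a non-nested loop with a $[0,1]$-valued post-expectation, we synthesize upper and lower invariants in time polynomial in the program, $1/\varepsilon$ and a horizon $T$. With high probability one such query verifies both, and they differ by at most $\varepsilon$ plus the probability of exceeding $T$ iterations.

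(iii) For loop-free programs we obtain *relative* error $\varepsilon$ for probabilities down to $2^{-n}$, at a cost also polynomial in $n$. Here lower bounds and conditional expectations use one quantifier alternation. If all comparisons are affine in the samples, no lower limit on the probability is needed.

The bounds concern the queries and their generation, not the time to solve them.

## 1 Introduction

A probabilistic program may (1) branch on coin flips, (2) draw real numbers at random, and (3) discard runs that contradict an observation. Its weakest pre-expectation $\mathsf{wp}[C](f)$ sends each initial state to the expected value of $f$ on termination. Deductive verification proves inequalities such as $\mathsf{wp}[C](f)\le g$. Unlike a statistical estimate, such a proof is certain and covers all initial states at once.

**Guaranteed Bounds via Riemann Sums.** Batz, Katoen, Randone and Winkler [5] brought continuous programs within reach of SMT solvers by enclosing each integral between Riemann sums with $N$ cells. Their method has three limitations:

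- With $k$ sampling instructions, the query has on the order of $N^k$ terms.
- Loop invariants must come from the user.
- These invariants bound $\mathsf{wp}$ only from above.

A better grid does not remove the first limitation. Every partition into boxes needs exponentially many cells, even for a sum of $k$ samples (Proposition 8.1).

**Problem Statement.** Monte Carlo integration does not suffer from dimension, but it can be wrong. We ask:

> *Can approximate bounds be verified with certainty, for all real initial states, by queries of polynomial size?*

**Approach.** We let randomness choose a proof and let the solver check it.

> *Run $m$ copies of the program on one shared sample vector $u$, transformed in $m$ measure-preserving ways. Ask the solver whether the average outcome is at most $g$ for every $u$.*

Each copy has the correct distribution, so a positive answer implies $\mathsf{wp}[C](f)\le g$, however the transformations were chosen. Polynomially many random translations modulo 1 make this test complete up to $\varepsilon$. For rare events we replace translations by hash functions.

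**Illustrative Example: A Sum of $k$ Samples.** Let $C_k$ store the sum of $k$ uniform samples in $x$, and let $f=[x<k/2]$. Proving even $\mathsf{wp}[C_k](f)\le 3/4$ by an upper sum takes $2^{k-2}$ boxes. Now run two copies, on $u$ and on $\mathbf 1-u$. Their final values of $x$ add up to $k$, so at most one is below $k/2$. This linear fact proves the exact bound $1/2$. Our theorems show that no such symmetry is needed.

**Contributions.**

- **Polynomial-size conditions.** Bounds on loop-free programs and loop bodies with additive slack reduce, by an always-sound randomized reduction, to one quantifier-free query (Corollary 5.4).
- **Invariant synthesis.** For non-nested loops with $[0,1]$-valued post-expectations, we construct invariants for both directions without templates or solver calls. The time is polynomial in the program, $1/\varepsilon$ and the horizon (Theorem 6.2).
- **Rare events and conditioning.** For loop-free programs, relative error down to probability $2^{-n}$ costs only a polynomial in $n$ (Theorem 7.1). For comparisons affine in the samples there is no cutoff (Theorem 7.4). Upper bounds remain quantifier-free, and the other conditions have the form $\forall\exists$.
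- **Limits.** The cutoff in Theorem 7.1 cannot be removed for one bilinear guard. In linear arithmetic, derandomization would imply circuit lower bounds, and polylogarithmic dependence on $1/\varepsilon$ would collapse the polynomial hierarchy (Section 8).

**Paper Structure.** Section 2 gives an overview, and Sections 3 and 4 fix the setting. Sections 5–7 treat loop-free programs, loops and rare events. Section 8 gives the limits and Section 9 discusses related work. Proofs are in the appendix.

## 2 A Bird's Eye View

### 2.1 Highlights and Comparison

| Method | Certain | All initial states | Size in $k$ | Error |
|---|---|---|---|---|
| Riemann sums [5] | yes | yes | exponential | additive |
| SMT-based counting [10] | no | no | polynomial | additive over the reals |
| Volume formulas [17, 18] | yes | yes | polynomial, with quantifier alternation | additive |
| This paper | yes | yes | polynomial, no alternation for additive bounds or relative upper bounds on $\mathsf{wp}$ | additive or relative |

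**Randomness cannot cause a false proof.** An unlucky seed can only produce a condition that the solver rejects. One then tries another seed.

**The solver is an adversary.** It sees the random choices before it picks an initial state and a sample from a continuum. We use real algebraic geometry to show that these choices produce few distinct patterns, so one seed can handle them all.

### 2.2 Limitations and Assumptions

We use the language of [5], which has no nondeterministic choice. Completeness needs slack. Solving a query may take exponential time, and we report no experiments. The synthesized invariants share subexpressions. They are sound everywhere, but are guaranteed to be tight only where the loop is likely to stop within the horizon.

## 3 Preliminaries

### 3.1 Circuits and Conditions

A *circuit* is a directed acyclic graph whose nodes are real inputs, rational constants, gates $+,-,\cdot$, and *tests* $x\mapsto[x>0]$. Circuits express comparisons, Boolean connectives, $\min$ and $\max$. They are piecewise polynomial, hence bounded on bounded sets. A *sup-circuit* is a function $F(x)=\sup_{w\in\mathbb R^r}\Gamma(x,w)$ given by a circuit $\Gamma$. Circuits are the case $r=0$.

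A *universal condition* has the form $\forall x\colon\Gamma(x)>0$. Range restrictions and Boolean variables can be built into $\Gamma$. With one new variable per gate, such a condition becomes one unsatisfiability query of polynomial size in quantifier-free real arithmetic ($\mathsf{QF\_NRA}$). An *$\forall\exists$ condition* has the form $\forall x\exists y\colon\Gamma(x,y)>0$.

Throughout, $\varepsilon,\delta\in(0,1)$ are rational and $\lambda$ is Lebesgue measure. *Polynomial time* means polynomial in the input length, $1/\varepsilon$, $\log(1/\delta)$, and the integers $T$ and $n$ where they occur.

### 3.2 Tools from Geometry and Probability

A subset of $\mathbb R^a$ has *complexity $D$* if membership is determined by the signs of at most $D$ real polynomials of degree at most $D$.

**Fact 3.1** ([27], see also [13]). Any $R\ge1$ real polynomials in $a$ variables, of degree at most $D\ge1$, realize at most $(22DR)^a$ sign vectors in $\{-,0,+\}^R$.

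**Fact 3.2** ([4]). A coordinate projection of a set of complexity $D\ge2$ in $\mathbb R^a$ has complexity $D^{\mathrm{poly}(a)}$.

**Fact 3.3** ([26]). Let $\mathcal A$ be a family of events in a finite probability space that cuts out at most $\Pi$ subsets from any $2m$ points. Draw $m\ge2/\alpha^2$ independent samples. With probability at least $1-4\Pi e^{-\alpha^2m/8}$, the frequency of every $A\in\mathcal A$ is within $\alpha$ of its probability.

**Fact 3.4** ([7]). Let $t\ge4$ be even. If $X$ is a sum of $t$-wise independent $[0,1]$-valued variables and has mean $\mu$, then for $\alpha>0$,
$$\Pr[|X-\mu|\ge\alpha]\le8\big((t\mu+t^2)/\alpha^2\big)^{t/2}.$$

## 4 Weakest Pre-Expectations as Integrals of Circuits

States are vectors $\sigma\in\mathbb R_{\ge0}^V$. Terms $E$ are built from variables, non-negative rationals, addition, multiplication and truncated subtraction. Guards $\varphi$ are Boolean combinations of comparisons of terms. The statements and their semantics are those of [5]:

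| $C$ | $\mathsf{wp}[C](f)$ |
|---|---|
| $\mathtt{skip}$ | $f$ |
| $\mathtt{diverge}$ | $0$ |
| $x:=E$ | $f[x/E]$ |
| $x:\approx\mathtt{unif}$ | $\int_0^1f[x/\xi]\,d\xi$ |
| $\mathtt{observe}(\varphi)$ | $[\varphi]f$ |
| $\mathtt{if}(\varphi)\{C_1\}\,\mathtt{else}\,\{C_2\}$ | $[\varphi]\mathsf{wp}[C_1](f)+[\neg\varphi]\mathsf{wp}[C_2](f)$ |
| $\{C_1\}[p]\{C_2\}$ | $p\,\mathsf{wp}[C_1](f)+(1-p)\mathsf{wp}[C_2](f)$ |
| $C_1;C_2$ | $\mathsf{wp}[C_1](\mathsf{wp}[C_2](f))$ |

Loops are treated in Section 6. For $f\le1$, the transformer $\mathsf{wlp}$ follows the same rules but gives $\mathtt{diverge}$ the value 1. The conditional expectation is $\mathsf{cwp}[C](f)=\mathsf{wp}[C](f)/\mathsf{wlp}[C](1)$, wherever the denominator is positive.

A *circuit expectation* is a circuit that is non-negative on states. This includes every quantifier-free expression of [5]. Inequalities between functions are pointwise. For a function $F(\sigma,\xi)$ with $\xi\in[0,1)^k$ and $k\ge1$, we define three functions of $\sigma$:
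$$\langle F\rangle=\int F\,d\xi,\qquad \|F\|=\sup_\xi F,\qquad \operatorname{osc}F=\sup_\xi F-\inf_\xi F.$$

**Lemma 4.1 (Trace Circuits).** From a loop-free $C$ one can compute, in polynomial time, a state-valued circuit $\mathrm{next}(\sigma,\xi)$ and $\{0,1\}$-valued circuits $\mathrm{ok}$ and $\mathrm{div}$ with $\mathrm{ok}+\mathrm{div}\le1$, such that
$$\mathsf{wp}[C](f)=\langle\mathrm{ok}\cdot f(\mathrm{next})\rangle,\qquad \mathsf{wlp}[C](f)=\langle\mathrm{ok}\cdot f(\mathrm{next})+\mathrm{div}\rangle$$
for all measurable $f\ge0$, with $f\le1$ in the second identity.

When $f$ is a circuit, we call these integrands *trace circuits*.

## 5 Shifted Weakest Pre-Expectations

**Definition 5.1.** Let $\tau_1,\dots,\tau_m\colon[0,1)^k\to[0,1]^k$ preserve Lebesgue measure. The *coupled sum* of a circuit $F$ is
$$S_F(\sigma,u)=\frac1m\sum_{j=1}^mF(\sigma,\tau_j(u)).$$
It is a *shifted sum* if $\tau_j(u)=u\oplus a_j$, where $\oplus$ is coordinatewise addition modulo 1.

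For rational shifts, $S_F$ is a circuit made of $m$ copies of $F$.

**Lemma 5.2 (Soundness).** Every coupled sum satisfies $\inf_uS_F\le\langle F\rangle\le\sup_uS_F$.

Taking all $N^k$ grid points as shifts gives a Riemann sum. The next theorem says that a small random subset suffices.

**Theorem 5.3 (Uniform Convergence).** Let $F$ be a circuit with $s$ nodes and let $d=|V|+k+1$. There are
$$L=O\big(s+\log\tfrac1\varepsilon\big),\qquad m=O\Big(\varepsilon^{-2}\big(ds+d\log\tfrac1\varepsilon+\log\tfrac1\delta\big)\Big)$$
with the following property. Draw $a_1,\dots,a_m$ independently and uniformly from $\{0,2^{-L},\dots,1-2^{-L}\}^k$. With probability at least $1-\delta$,
$$|S_F(\sigma,u)-\langle F\rangle(\sigma)|\le\varepsilon\operatorname{osc}F(\sigma)\qquad\text{for all }\sigma\text{ and }u.$$

**Corollary 5.4 (Loop-free Programs).** Let $C$ be loop-free, let $f,g$ be circuit expectations, and let $F$ be the trace circuit of $\mathsf{wp}[C](f)$. In randomized polynomial time one can generate a universal condition $\Psi$ such that:

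1. For every seed, $\Psi$ implies $\mathsf{wp}[C](f)\le g$.
2. If $\mathsf{wp}[C](f)+\varepsilon\operatorname{osc}F\le g$, then $\Psi$ is true with probability at least $1-\delta$.

The same holds for lower bounds, for $\mathsf{wlp}$, and on the states satisfying a given guard.

If $f\le1$, then $\operatorname{osc}F\le1$. Verifying probabilities up to inverse-polynomial error is therefore, under randomized reductions, no harder than verifying deterministic loop-free programs. This gap problem also lies in $\mathsf{PSPACE}$: try all seeds and apply [9].

## 6 Invariant Synthesis for Loops

Let $C=\mathtt{while}(\varphi)\{B\}$ with $B$ loop-free. For $0<\gamma\le1$, put
$$\mathsf P(X)=[\varphi]\,\mathsf{wp}[B](X),\qquad\Phi_\gamma(X)=[\neg\varphi]f+\gamma\,\mathsf P(X).$$
Then $\mathsf{wp}[C](f)=\sup_t\Phi_1^t(0)$. We use two known rules, Park induction and the rule for scaled submartingales [25].

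**Lemma 6.1.** Let $I,J\ge0$ be measurable.

1. If $\Phi_1(I)\le I$, then $\mathsf{wp}[C](f)\le I$.
2. If $\gamma<1$, $J\le1$ and $J\le\Phi_\gamma(J)$, then $J\le\mathsf{wp}[C](f)$.

Corollary 5.4 checks these premises for user-supplied circuits with slack, including unbounded $I$. For bounded $f$ we can also find the invariants. Let $\mathrm{tail}_T=\mathsf P^T([\varphi])$ be the probability that the loop starts iteration $T+1$.

**Theorem 6.2 (Synthesis).** Let $f$ be a circuit expectation with $f\le1$, and let $T\ge1$. In randomized polynomial time, without solver calls, one can generate circuits $I,J$, a rational $\gamma<1$ and a universal condition $\Psi$ such that:

1. For every seed, $\Psi$ implies both premises of Lemma 6.1. Hence it implies $J\le\mathsf{wp}[C](f)\le I$ on all states.
2. With probability at least $1-\delta$, the condition $\Psi$ is true and $I-J\le\varepsilon+\mathrm{tail}_T$ on all states.

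The theorem makes no termination assumption. At any state from which the loop almost surely performs finitely many iterations, $\mathrm{tail}_T\to0$. The user need not know this tail, since the gap $I-J$ can be evaluated directly.

An accurate estimate of $\mathsf{wp}$ is usually not inductive. We instead estimate a loop that stops with a small probability in each iteration. This creates enough slack to absorb the sampling error at every state.

## 7 Relative Error and Conditioning

After many observations, $\mathsf{wlp}[C](1)$ is typically exponentially small, and inverse-polynomial additive error says nothing about $\mathsf{cwp}$. We now take an exponentially fine grid and hash it into buckets. If every bucket contains few successful runs, the event is rare. If every bucket contains many, it is not. Both inferences are valid for any hash function.

### 7.1 General Polynomial Guards

**Theorem 7.1 (Relative Error).** Let $F\ge0$ be a sup-circuit with $\langle F\rangle<\infty$, and let $n\ge0$. In randomized polynomial time one can generate a universal formula $\mathrm{Up}_F(\sigma,c)$ and an $\forall\exists$ formula $\mathrm{Low}_F(\sigma,c)$ such that:

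1. For every seed, state $\sigma$ and real $c>0$, $\mathrm{Up}_F$ implies $\langle F\rangle\le c$, and $\mathrm{Low}_F$ implies $\langle F\rangle\ge c$.
2. With probability at least $1-\delta$, the following hold simultaneously for all $\sigma$ and $c>0$:
   - If $(1+\varepsilon)\langle F\rangle\le c$ and $\|F\|\le2^nc$, then $\mathrm{Up}_F$.
   - If $(1+\varepsilon)c\le\langle F\rangle$ and $\|F\|\le2^n\langle F\rangle$, then $\mathrm{Low}_F$.

**Corollary 7.2.** Let $F,G$ be as in Theorem 7.1 and let $g$ be a circuit expectation. In randomized polynomial time one can generate:

1. a universal condition that always implies $\langle F\rangle\le g$, and is true with probability at least $1-\delta$ if $(1+\varepsilon)\langle F\rangle\le g$ and $\|F\|\le2^ng$;
2. an $\forall\exists$ condition that always implies $\langle F\rangle\le\langle G\rangle$, and is true with probability at least $1-\delta$ if $(1+\varepsilon)\langle F\rangle\le\langle G\rangle$ and $\|F\|,\|G\|\le2^n\langle G\rangle$.

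Both statements may be restricted to the states satisfying a guard.

Part 2 covers conditioning. The inequality $\mathsf{wp}[C](f)\le g\cdot\mathsf{wlp}[C](1)$ and its reverse compare two integrals of circuits. So for loop-free $C$ and $f,g\le1$, a bound on $\mathsf{cwp}$ with relative slack $\varepsilon$ can be verified whenever the larger side is at least $2^{-n}$.

### 7.2 Guards Affine in the Samples

**Definition 7.3.** Give the inputs $\xi_i$ degree 1. Give state inputs, constants and outputs of tests degree 0. Sums and differences take the maximum degree, and products add degrees. A circuit is *sample-affine* if every test has an argument of degree at most 1.

In program terms, no product of two values computed arithmetically from samples may reach a comparison or a truncated subtraction. Coefficients may be polynomials in the initial state, and the final payoff may be nonlinear in the samples.

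**Theorem 7.4 (No Cutoff).** For non-negative sample-affine circuits, Theorem 7.1 and Corollary 7.2 hold without the parameter $n$ and without the hypotheses on $\|F\|$ and $\|G\|$.

**Example 7.5.** Let $C$ sample $x$ and $y$ and then execute $\mathtt{observe}(x+y<t)$. For $0<t\le1$ we have $\mathsf{cwp}[C](x)=t/3$. The lower Riemann sum of the denominator vanishes for $t\le2/N$, so no mesh bounds the quotient for all $t$. Theorem 7.4 yields one condition proving $\mathsf{cwp}[C](x)\le(1+\varepsilon)t/3$ on the whole interval.

## 8 Limits of Efficient Verification

**Proposition 8.1 (Boxes).** Let $F=[\xi_1+\dots+\xi_k<k/2]$. Every partition of the cube into $M$ axis-parallel boxes has upper sum at least $1-M2^{-k}$, although $\langle F\rangle=1/2$.

**Proposition 8.2 (One Bilinear Guard).** Let $F=[\xi_1\xi_2<t]$ and $\Lambda\ge1$. No first-order formula $\mathrm{Up}(t,c)$ over the real field satisfies
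$$\Lambda\langle F\rangle\le c\ \Longrightarrow\ \mathrm{Up}(t,c)\ \Longrightarrow\ \langle F\rangle\le c\qquad\text{for all }0<t\le1,\ c>0.$$

For piecewise linear programs and specifications, the condition of Corollary 5.4 lies in linear real arithmetic, so its truth is in $\mathsf{coNP}$.

**Proposition 8.3 (Complexity Barriers).** Consider an always-sound polynomial-time generator of linear universal conditions for piecewise linear loop-free programs. Say that it *proves* a bound if its output is true with probability at least $1/2$.

1. If it is deterministic and proves all upper bounds on probabilities that have slack $1/6$, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.
2. If, in time polynomial in $n$ and the program, it proves all upper bounds on probabilities that have slack $2^{-n}$, then the polynomial hierarchy collapses. The same follows if it proves the lower bound $2^{-n-1}$ for all probabilities that are at least $2^{-n}$.

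## 9 Related Work

*Integral Approximation.* Proposition 8.1 applies to [5] and to the box-based components of [1, 8, 22]. Recent work exploits program structure through decision diagrams [3], exact discretization [28] or cylindrical decomposition [12]. For a fixed semialgebraic set, volumes can be computed in time almost linear in the number of digits [19]. To our knowledge, none of these methods gives polynomial-size conditions for all loop-free programs.

*Definable Volumes.* The closest predecessors are Koiran [18] and Karpinski and Macintyre [17]. They combine VC dimension with the proof that $\mathsf{BPP}\subseteq\Sigma_2^p$ [20] to define volumes up to additive error, using alternating quantifiers. Theorem 5.3 uses the same sampling and precision arguments, with the circuit bounds of [13]. Quantifying over one shared offset removes the alternation and preserves soundness. Shifts modulo 1 go back to [11], and the Boolean analogue of zero-error verification appears in [14]. Coupled sums can be read as product programs [2].

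*Approximate Counting.* Theorem 7.1 builds on hashing [15, 24], and especially on the oracle check in [6] that all buckets are small. Chistikov, Dimitrova and Majumdar [10] apply hashing to programs, with statistical guarantees. Our conditions are certain and hold over a continuum of inputs. Theorem 7.4 uses the analytic center and its ellipsoids [23].

*Loop Invariant Analysis.* Fixing random seeds to approximate value functions uniformly is the idea behind PEGASUS [21]. Theorem 6.2 turns such approximations into exactly inductive invariants with a polynomial-size check.

## 10 Conclusion

For bounds with slack, certainty does not require verification conditions that are exponential in the number of samples. Two questions remain. Can a solver's counterexamples guide the choice of shifts well enough for practical use? And which nonlinear guards admit relative error without a cutoff?

## References

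[1] A. Albarghouthi, L. D'Antoni, S. Drews, A. Nori. FairSquare: probabilistic verification of program fairness. OOPSLA 2017.

[2] G. Barthe, B. Grégoire, J. Hsu, P.-Y. Strub. Coupling proofs are probabilistic product programs. POPL 2017.

[3] D. Basgöze, K. Batz, S. Junges, J.-P. Katoen. Scalable probabilistic program verification via typed extended decision diagrams. arXiv:2606.15043, 2026.

[4] S. Basu, R. Pollack, M.-F. Roy. On the combinatorial and algebraic complexity of quantifier elimination. J. ACM 43, 1996.

[5] K. Batz, J.-P. Katoen, F. Randone, T. Winkler. Foundations for deductive verification of continuous probabilistic programs: from Lebesgue to Riemann and back. OOPSLA 2025.

[6] M. Bellare, O. Goldreich, E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. Inf. Comput. 163, 2000.

[7] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.

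[8] R. Beutner, C.-H. L. Ong, F. Zaiser. Guaranteed bounds for posterior inference in universal probabilistic programming. PLDI 2022.

[9] J. Canny. Some algebraic and geometric computations in PSPACE. STOC 1988.

[10] D. Chistikov, R. Dimitrova, R. Majumdar. Approximate counting in SMT and value estimation for probabilistic programs. Acta Inf. 54, 2017.

[11] R. Cranley, T. Patterson. Randomization of number theoretic methods for multiple integration. SIAM J. Numer. Anal. 13, 1976.

[12] F. Dahlqvist, M. H. Bandukara, N. Omidvari. Exact evaluation of probabilistic programs with cylindrical algebraic decomposition. arXiv:2606.24514, 2026.

[13] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Mach. Learn. 18, 1995.

[14] O. Goldreich, D. Zuckerman. Another proof that BPP ⊆ PH (and more). ECCC TR97-045, 1997.

[15] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC 1986.

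[16] R. Impagliazzo, V. Kabanets, A. Wigderson. In search of an easy witness: exponential time vs. probabilistic polynomial time. J. Comput. Syst. Sci. 65, 2002.

[17] M. Karpinski, A. Macintyre. Approximating the volume of general Pfaffian bodies. LNCS 1261, 1997.

[18] P. Koiran. Approximating the volume of definable sets. FOCS 1995.

[19] P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. ISSAC 2019.

[20] C. Lautemann. BPP and the polynomial hierarchy. Inf. Process. Lett. 17, 1983.

[21] A. Ng, M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. UAI 2000.

[22] S. Sankaranarayanan, A. Chakarov, S. Gulwani. Static analysis for probabilistic programs: inferring whole program properties from finitely many paths. PLDI 2013.

[23] G. Sonnevend. An "analytical centre" for polyhedrons and new classes of global algorithms for linear (smooth, convex) programming. In System Modelling and Optimization, Springer, 1986.

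[24] L. Stockmeyer. On approximation algorithms for #P. SIAM J. Comput. 14, 1985.

[25] T. Takisaka, Y. Oyabu, N. Urabe, I. Hasuo. Ranking and repulsing supermartingales for reachability in randomized programs. ACM TOPLAS 43, 2021.

[26] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 1971.

[27] H. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. AMS 133, 1968.

[28] K. Wu, J. Jacobs, K. Batz, A. Silva. Type-directed discretization of probabilistic programs. arXiv:2608.16093, 2026.

[29] C. Yap. Some consequences of non-uniform conditions on uniform classes. Theor. Comput. Sci. 26, 1983.

## Appendix: Proofs

### A.1 Proof of Lemma 4.1

Give each sampling instruction and each probabilistic choice its own coordinate $\xi_i$. Add an unused coordinate if there is none. For $\mathtt{skip}$, take $(\mathrm{next},\mathrm{ok},\mathrm{div})=(\sigma,1,0)$. The other atomic statements modify this triple:

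- An assignment or sampling instruction sets the relevant coordinate of $\mathrm{next}$ to $E$ or $\xi_i$.
- An observation sets $\mathrm{ok}=[\varphi]$.
- The statement $\mathtt{diverge}$ sets $\mathrm{ok}=0$ and $\mathrm{div}=1$.

For $C_1;C_2$, evaluate the circuits of $C_2$ at $\mathrm{next}_1$ and take
$$(\mathrm{next}_2,\ \mathrm{ok}_1\mathrm{ok}_2,\ \mathrm{div}_1+\mathrm{ok}_1\mathrm{div}_2).$$
For a conditional, combine the two triples with weights $[\varphi]$ and $[\neg\varphi]$. Treat a probabilistic choice as a conditional with guard $\xi_i<p$.

Each subcircuit is built once, so there are $O(|V||C|)$ nodes. The identities follow by structural induction and Tonelli's theorem, because different subprograms use disjoint coordinates. ∎

### A.2 Two Geometric Lemmas

**Lemma A.1.** If a circuit $\Gamma$ has $s$ nodes, then $\{\Gamma>0\}$ has complexity $4^s$. Its coordinate projections have complexity $2^{\mathrm{poly}(s)}$.

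*Proof.* There are at most $2^s$ ways to fix the outputs of the tests. For each, every node computes a polynomial of degree at most $2^s$. The signs of these at most $s2^s$ polynomials determine the true test outputs in topological order, and then the sign of $\Gamma$. Fact 3.2 gives the second claim. ∎

**Lemma A.2.** Let $A\subseteq\mathbb R^k$ have complexity $D\ge1$, and let $v\in[0,1)^k$. The fraction of the points $(z+v)/N$, for $z\in\{0,\dots,N-1\}^k$, that lie in $A$ is within $3kD^2/N$ of $\lambda(A\cap[0,1)^k)$.

*Proof.* On an axis-parallel line, those defining polynomials that do not vanish identically have at most $D^2$ roots in total. So $A$ meets the line in at most $2D^2+1\le3D^2$ disjoint points and intervals. Within $[0,1)$, the length of each differs from its share of the $N$ grid points by at most $1/N$. Replace Lebesgue measure by the grid measure one coordinate at a time. By Fubini, each of the $k$ steps changes the measure of $A$ by at most $3D^2/N$. ∎

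### A.3 Proofs for Section 5

*Lemma 5.2.* Each $\tau_j$ preserves measure, so $\int S_F(\sigma,u)\,du=\langle F\rangle(\sigma)$. A mean lies between the infimum and the supremum. ∎

*Theorem 5.3.* For real $t$, let
$$A_{\sigma,u,t}=\{a: F(\sigma,u\oplus a)>t\}.$$
Since $u_i\oplus a_i=u_i+a_i-[u_i+a_i\ge1]$, the function $F(\sigma,u\oplus a)-t$ has a circuit with $O(s)$ nodes. By Lemma A.1, its positivity set and the set $\{F>t\}$ have complexity $D=2^{O(s)}$.

Fix $2m$ values of $a$. Which of them belong to $A_{\sigma,u,t}$ is determined by the signs of $2mD$ polynomials in the $d$ variables $(\sigma,u,t)$. By Fact 3.1, at most $(44mD^2)^d$ subsets occur. By Fact 3.3, except with probability
$$4(44mD^2)^de^{-\varepsilon^2m/32},$$
the fraction of shifts in every $A_{\sigma,u,t}$ is within $\varepsilon/2$ of the fraction of all grid points in it. Since
$$d\ln m\le\varepsilon^2m/64+d\ln(64d/\varepsilon^2)\qquad\text{and}\qquad d\le s+1,$$
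an $m$ of the stated order makes this probability at most $\delta$.

Let $N=2^L$ be the least power of two that is at least $6kD^2/\varepsilon$. As $a$ runs through the grid, $u\oplus a$ runs through the points $(z+v)/N$ with $v=Nu\bmod1$. Lemma A.2 therefore gives, for all $\sigma,u,t$,
$$\Big|\frac1m\sum_j[F(\sigma,u\oplus a_j)>t]-\lambda\{\xi\in[0,1)^k:F(\sigma,\xi)>t\}\Big|\le\varepsilon.$$
Integrate over $t$ from $\inf_\xi F(\sigma,\xi)$ to $\sup_\xi F(\sigma,\xi)$. The expression inside the absolute value integrates to $S_F(\sigma,u)-\langle F\rangle(\sigma)$. ∎

*Corollary 5.4.* Let $\Psi$ be $\forall\sigma,u\colon S_F(\sigma,u)\le g(\sigma)$, and apply Lemma 5.2 and Theorem 5.3. For the variants, reverse the inequality, use the other trace circuit, or restrict $\sigma$. ∎

### A.4 Proofs for Section 6

By Lemma 4.1, $\mathsf P$ is linear and monotone, and $\mathsf P(1)\le[\varphi]$.

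*Lemma 6.1.* In part 1, induction gives $\Phi_1^t(0)\le I$ for all $t$. In part 2,
$$J\le\Phi_\gamma^t(J)=\Phi_\gamma^t(0)+\gamma^t\mathsf P^t(J)\le\Phi_1^t(0)+\gamma^t.$$
Let $t\to\infty$. ∎

*Theorem 6.2.* Put
$$\eta=\frac{\varepsilon}{2T},\qquad\gamma=1-\eta,\qquad\theta=\frac\varepsilon8,\qquad\kappa=\frac{\eta\theta}4.$$

**Step 1: discounted values.** For $c\in\{0,1\}$, let $\Lambda_c(X)=\Phi_\gamma(X)+\eta c[\varphi]$. This is a $\gamma$-contraction in the supremum norm on measurable $[0,1]$-valued functions. Let $W_c$ be its fixed point. Then $W_1-W_0=\eta[\varphi]+\gamma\mathsf P(W_1-W_0)$. Since $\mathrm{tail}_t$ is non-increasing in $t$,
$$W_1-W_0=\eta\sum_{t\ge0}\gamma^t\,\mathrm{tail}_t\le\varepsilon/2+\mathrm{tail}_T.\tag{1}$$

**Step 2: approximation by circuits.** Let $H=\lceil\eta^{-1}\rceil\cdot\lceil\log_2(2/\kappa)\rceil$, so that $\gamma^H\le\kappa/2$. Using the circuits of Lemma 4.1 for $B$, define $G_0=0$ and
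$$G_{t+1}(\sigma,\xi,\xi')=[\neg\varphi]f+[\varphi]\big(\eta c+\gamma\,\mathrm{ok}(\sigma,\xi)\,G_t(\mathrm{next}(\sigma,\xi),\xi')\big).$$
The circuit $G_H$ has values in $[0,1]$, and its number of nodes is linear in $H$. Its integral is $\Lambda_c^H(0)$, which is within $\kappa/2$ of $W_c$.

Apply Theorem 5.3 with error $\kappa/2$ and failure probability $\delta/4$, and set $\widehat W_c=S_{G_H}(\cdot,0)$. Unless this step fails, $|\widehat W_c-W_c|\le\kappa$ everywhere.

**Step 3: the output.** Define the $[0,1]$-valued circuits
$$I=[\neg\varphi]f+[\varphi]\min(1,\widehat W_1+\theta),\qquad J=[\neg\varphi]f+[\varphi]\max(0,\widehat W_0-\theta).$$
With fresh randomness, form shifted sums $S^I$ and $S^J$ of the trace circuits of $\mathsf{wp}[B](I)$ and $\mathsf{wp}[B](J)$. Use error $\kappa$ and failure probability $\delta/4$ for each. Let $\Psi$ be
$$\forall\sigma\models\varphi\ \forall u\colon\quad S^I(\sigma,u)\le I(\sigma)\ \wedge\ J(\sigma)\le\gamma S^J(\sigma,u).$$
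All of this takes polynomial time. Part 1 follows from Lemma 5.2, since $I=J=f$ outside $\varphi$.

**Step 4: the condition is true.** With probability at least $1-\delta$, all four approximations succeed. Then, on all states,
$$I\le W_1+\theta+\kappa,\qquad J\ge W_0-\theta-\kappa.\tag{2}$$
Since $\kappa\le\theta$, (1) and (2) give $I-J\le\varepsilon+\mathrm{tail}_T$.

Fix $\sigma\models\varphi$ and $u$. If $I(\sigma)=1$, then $S^I\le I$ holds trivially. Otherwise $I=\widehat W_1+\theta<1$ at $\sigma$, so $1-W_1>\theta-\kappa$. Write $x=\mathsf P(W_1)(\sigma)\in[0,1]$. From $W_1=\eta+\gamma x\ge x$ we get
$$W_1-x=\eta(1-x)\ge\eta(1-W_1)\ge\eta(\theta-\kappa)\ge3\kappa.$$
By (2),
$$S^I\le\mathsf P(I)+\kappa\le x+\theta+2\kappa\le W_1+\theta-\kappa\le\widehat W_1+\theta=I.$$

If $J(\sigma)=0$, then $J\le\gamma S^J$ holds trivially. Otherwise $J=\widehat W_0-\theta$ at $\sigma$. Using (2), the equation $W_0=\gamma\mathsf P(W_0)$ at $\sigma$, and $\eta\theta=4\kappa$, we obtain
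$$\gamma S^J\ge\gamma\big(\mathsf P(W_0)-\theta-2\kappa\big)\ge W_0-\theta+2\kappa\ge J.$$
So $\Psi$ is true. ∎

### A.5 Proofs of Theorem 7.1 and Corollary 7.2

**Construction.** Write $F=\sup_w\Gamma$, where $\Gamma$ has $s$ nodes. Put $\nu=n+1$, $b=2^\nu c$, and
$$A_{\sigma,c}=\{(\xi,\xi_0)\in[0,1)^{k+1}:\ \exists w\colon\xi_0b<\Gamma(\sigma,\xi,w)\}.$$
Integrating out $\xi_0$ gives
$$b\,\lambda(A_{\sigma,c})=\langle\min(F,b)\rangle(\sigma).\tag{3}$$
By Lemma A.1, the existential condition defines a set of complexity $D=2^{\mathrm{poly}(s)}$ in $(\sigma,c,\xi,\xi_0)$.

Let $N=2^L$ and $K=(k+1)L$, with $L$ chosen below. Identify $\{0,\dots,N-1\}^{k+1}$ with $\{0,1\}^K$ and with the field $\mathbb F_{2^K}$. For $v\in[0,1)^{k+1}$, set
$$Z_{\sigma,c,v}=\{z:(z+v)/N\in A_{\sigma,c}\}.$$
Summing over grid cells gives the exact identity
$$\lambda(A_{\sigma,c})=2^{-K}\int|Z_{\sigma,c,v}|\,dv.\tag{4}$$
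The set $Z_{\sigma,c,v}$ is determined by the signs of $2^KD$ polynomials of degree at most $D$ in $(\sigma,c,v)$. By Fact 3.1, at most $\Pi=(22\cdot2^KD^2)^{|V|+k+2}$ such sets occur.

Choose the remaining parameters as follows:

- $t$ is the least even integer $t\ge4$ with $8\cdot2^{K-t}\Pi\le\delta$.
- $m$ is the least power of two with $m\ge128t/\varepsilon^2$.
- $\ell=K-\nu-\log_2m$.
- $L$ is the least integer for which $\ell\ge1$ and $3(k+1)D^2/N\le\varepsilon2^{-\nu}/4$.

The integers $t$ and $m$ are polynomial in $L$ and the input parameters, and $K\ge L$. So $L$, $t$ and $m$ are all polynomially bounded.

Choose a uniformly random polynomial of degree below $t$ over $\mathbb F_{2^K}$. Let $h(z)$ be the first $\ell$ bits of its value at $z$. The values $h(z)$ are uniform and $t$-wise independent, and $h$ has a polynomial-size Boolean circuit. Define:

- $\mathrm{Up}_F(\sigma,c)$: we have $\|F\|(\sigma)\le b$, and $|Z_{\sigma,c,v}\cap h^{-1}(y)|\le m$ for all $v$ and all $y\in\{0,1\}^\ell$.
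- $\mathrm{Low}_F(\sigma,c)$: we have $|Z_{\sigma,c,v}\cap h^{-1}(y)|\ge m$ for all $v$ and $y$.

That a bucket contains $j$ elements of $Z_{\sigma,c,v}$ is expressed by existentially quantifying $j$ distinct bit strings and their witnesses $w$. The bound on $\|F\|$ says $\forall\xi,w\colon\Gamma\le b$. So the two formulas have polynomial size and the stated prefixes.

**Soundness.** We have $m2^\ell=2^{K-\nu}$. If $\mathrm{Up}_F$ holds, (4) gives $\lambda(A_{\sigma,c})\le2^{-\nu}$. Since $F\le b$, (3) gives $\langle F\rangle\le c$. If $\mathrm{Low}_F$ holds, (4) gives $\lambda(A_{\sigma,c})\ge2^{-\nu}$, so $\langle F\rangle\ge c$ by (3). No property of $h$ was used.

**Completeness.** Fix one of the sets $Z$ and a bucket $y$. The count $X=|Z\cap h^{-1}(y)|$ has mean $\mu=2^{-\ell}|Z|$. Let $\bar\mu=\max(\mu,m)\ge t$. By Fact 3.4,
$$\Pr\Big[|X-\mu|\ge\frac{\varepsilon\bar\mu}4\Big]\le8\Big(\frac{32t}{\varepsilon^2\bar\mu}\Big)^{t/2}\le8\cdot2^{-t}.$$
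There are at most $2^K\Pi$ pairs $(Z,y)$. So with probability at least $1-\delta$, all of them satisfy
$$|X-\mu|<\varepsilon\bar\mu/4.\tag{5}$$
Assume (5). By Lemma A.2 and the choice of $L$, for all $\sigma,c,v$,
$$|\mu-m2^\nu\lambda(A_{\sigma,c})|\le\varepsilon m/4.\tag{6}$$

Suppose $(1+\varepsilon)\langle F\rangle\le c$ and $\|F\|\le2^nc$. Then $\|F\|\le b$, and (3) gives
$$2^\nu\lambda(A_{\sigma,c})\le1/(1+\varepsilon)\le1-\varepsilon/2.$$
By (6), $\mu\le(1-\varepsilon/4)m$. By (5), $X<m$. Hence $\mathrm{Up}_F$ holds.

Suppose instead that $(1+\varepsilon)c\le\langle F\rangle$ and $\|F\|\le2^n\langle F\rangle$. We claim that $2^\nu\lambda(A_{\sigma,c})\ge1+\varepsilon$. If $\|F\|\le b$, this follows from (3). Otherwise $\min(F,b)\ge bF/\|F\|$, so (3) gives $\lambda(A_{\sigma,c})\ge2^{-n}=2\cdot2^{-\nu}$, and the claim follows again. Now (6) gives $\mu\ge(1+3\varepsilon/4)m$, and (5) gives $X>(1-\varepsilon/4)\mu\ge m$. Hence $\mathrm{Low}_F$ holds. ∎

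*Corollary 7.2.* For part 1, use $\forall\sigma\,\forall c>g(\sigma)\colon\mathrm{Up}_F(\sigma,c)$.

For part 2, apply Theorem 7.1 to $F$ and $G$ with parameters $\varepsilon'=\varepsilon/3$, $n+1$ and $\delta/2$. Use
$$\forall\sigma\,\forall c>0\colon\ \mathrm{Up}_F(\sigma,c)\vee\mathrm{Low}_G(\sigma,c).$$
If $\langle F\rangle>\langle G\rangle$ at some state, any $c$ strictly between them falsifies both disjuncts. This proves soundness.

For completeness, $(1+\varepsilon')c\le\langle G\rangle$ implies $\mathrm{Low}_G$. Otherwise
$$c>\frac{\langle G\rangle}{1+\varepsilon'}\ge(1+\varepsilon')\langle F\rangle\qquad\text{and}\qquad\|F\|\le2^n\langle G\rangle\le2^{n+1}c,$$
which imply $\mathrm{Up}_F$. ∎

### A.6 Proof of Theorem 7.4

It suffices to apply Theorem 7.1 and Corollary 7.2 to the sup-circuits given by the following lemma. Their hypotheses on suprema then follow from their hypotheses on integrals.

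**Lemma A.3 (Flattening).** From a sample-affine circuit $F\ge0$ with $s$ nodes one can compute, in polynomial time, a sup-circuit $\widetilde F\ge0$ and an integer $n\le\mathrm{poly}(s)$ such that, on all states,
$$\langle\widetilde F\rangle=\langle F\rangle,\qquad\|\widetilde F\|\le2^n\langle F\rangle.$$

*Proof.* Fix a state $\sigma$. The circuits below do not depend on this choice.

**Step 1: polytopes.** Suppose $F$ has $r$ tests, and replace their outputs by $\pi\in\{0,1\}^r$. The argument of test $i$ becomes an affine function $q_i(\xi)$. Its coefficients are circuits in $(\sigma,\pi)$, obtained by evaluating at $0$ and at the unit vectors. Define $\psi_i$ as follows:

- If $q_i$ is non-constant, let $\psi_i=(2\pi_i-1)q_i$.
- If $q_i$ is constant, let $\psi_i=1$ when $[q_i>0]=\pi_i$, and $\psi_i=-1$ otherwise.

Add the $2k$ functions $\xi_j$ and $1-\xi_j$, for a total of $M=r+2k$. Let $Q_\pi=\{\xi:\psi_i(\xi)>0\text{ for all }i\}$.

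By induction along the circuit, the true test outputs on $Q_\pi$ are $\pi$. So the sets $Q_\pi$ are disjoint. They cover the cube except for finitely many hyperplanes. On each of them, $F$ is a polynomial of degree at most $2^s$.

**Step 2: a canonical frame.** Let $Q=Q_\pi$ be non-empty. The function $\sum_i\log\psi_i$ is strictly concave on $Q$ and tends to $-\infty$ at the boundary. Hence there is a unique $p\in Q$ with $\sum_i\nabla\psi_i/\psi_i(p)=0$. The matrix
$$H=\sum_i\frac{\nabla\psi_i\nabla\psi_i^{\mathsf T}}{\psi_i(p)^2}$$
is positive definite. By Cholesky factorization, there is a unique upper triangular $U$ with positive diagonal and $U^{\mathsf T}HU=M^2\,\mathrm{Id}$.

For $\xi=p+Uy$, put $x_i=\psi_i(\xi)/\psi_i(p)$. Then
$$\sum_ix_i=M,\qquad\sum_i(x_i-1)^2=M^2|y|^2.$$
If $\xi\in Q$, all $x_i$ are positive, so $M^2|y|^2=\sum_ix_i^2-M<M^2$. Thus $Q\subseteq p+U(-1,1)^k$. Conversely, $|y|<1/M$ makes all $x_i$ positive. So $Q$ contains the image of the cube $(-1/(kM),1/(kM))^k$, and
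$$2^k\det U\le(kM)^k\lambda(Q).\tag{7}$$

**Step 3: maximum versus mean.** Let $P$ be the polynomial that agrees with $F$ on $Q$. Let it attain its maximum over $\overline Q$ at $\xi^*$. For $\xi\in Q$, Markov's inequality for polynomials bounds the derivative of $t\mapsto P(\xi^*+t(\xi-\xi^*))$ on $[0,1]$, in absolute value, by $2\cdot4^sP(\xi^*)$. Hence $P\ge P(\xi^*)/2$ on the copy of $Q$ scaled by $4^{-s-1}$ about $\xi^*$. Therefore
$$\lambda(Q)\sup_QF\le2\cdot4^{(s+1)k}\int_QF.\tag{8}$$

**Step 4: the new integrand.** For $(\zeta,y)\in[0,1)^{r+k}$, let $\pi_i=[\zeta_i<1/2]$. If $Q_\pi$ is empty, set $\widetilde F=0$. Otherwise put $\xi=p+U(2y-\mathbf 1)$ and
$$\widetilde F(\sigma,\zeta,y)=2^{r+k}\det U\cdot[\xi\in Q_\pi]\cdot F(\sigma,\xi).$$

This is a sup-circuit of polynomial size. Take $p$, $U$ and the reciprocals $1/\psi_i(p)$ as witnesses, and multiply the right-hand side by the indicator of their defining equations and inequalities. These have exactly one solution if $Q_\pi\ne\emptyset$, and none otherwise. The determinant is the product of the diagonal entries.

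By change of variables, $\langle\widetilde F\rangle=\sum_\pi\int_{Q_\pi}F=\langle F\rangle$. By (7) and (8),
$$\|\widetilde F\|\le2^{r+1}(kM)^k4^{(s+1)k}\langle F\rangle.$$
The logarithm of this factor is polynomial in $s$. ∎

### A.7 Proofs for Section 8

*Proposition 8.1.* If $F$ vanishes on a box with lower corner $a$, then $\sum_ia_i\ge k/2$. By the AM–GM inequality, the box has volume at most $\prod_i(1-a_i)\le2^{-k}$. Every other box contributes its full volume to the upper sum. ∎

*Proposition 8.2.* Here $\langle F\rangle=t(1+\ln(1/t))$. The function $t\mapsto\inf\{c>0:\mathrm{Up}(t,c)\}$ would be semialgebraic and lie between $\langle F\rangle$ and $\Lambda\langle F\rangle$. As $t\downarrow0$, a positive semialgebraic function is asymptotic to $at^q$ with $a>0$ and $q\in\mathbb Q$. No such function stays within a constant factor of $t\ln(1/t)$. ∎

*Proposition 8.3.* Piecewise linear loop-free programs simulate Boolean circuits with polynomial overhead.

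For part 1, take a language in $\mathsf{MA}$ with acceptance thresholds $2/3$ and $1/3$. Simulate its verifier by a program that reads the witness bits from the initial state. The condition for "the acceptance probability is at most $1/2$ in all states" is true on negative instances and false on positive ones. So $\mathsf{MA}=\mathsf{NP}$. By [16], $\mathsf{NEXP}\subseteq\mathsf{P/poly}$ implies $\mathsf{NEXP}=\mathsf{MA}$. This would contradict the nondeterministic time hierarchy theorem.

For part 2, let a program evaluate a Boolean formula with $n$ variables on a random assignment. If the formula is satisfiable, the bound "the probability of *false* is at most $1-2^{-n-1}$" holds with slack $2^{-n-1}$. In the same case the probability of *true* is at least $2^{-n}$, so the lower bound $2^{-n-1}$ meets the second hypothesis. If the formula is unsatisfiable, both bounds are false.

Under either hypothesis, satisfiable formulas therefore give a true condition with probability at least $1/2$, and unsatisfiable formulas never do. By a union bound, one polynomial-length list of seeds contains a successful seed for every satisfiable formula of a given length. Thus $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, which collapses the polynomial hierarchy [29]. ∎
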